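# A SHORT PROOF OF DONTCHEV'S THEOREM ON UNIFORM CONVERGENCE OF THE NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the generalized equation $y\in f(x)+F(x)$ in Banach spaces, where $f$ is $C^1$ near a reference solution and $F$ has closed graph. Dontchev proved that $(f+F)^{-1}$ is Aubin continuous there exactly when convergent Newton sequences exist for all nearby parameters and starting points, with a Lipschitz estimate for their limits. We give a self-contained proof that uses one elementary iteration and needs no regularity of the linearized maps. The sequence it produces converges Q-superlinearly, and Q-quadratically if the derivative of $f$ is Lipschitz continuous.

*Mathematics Subject Classification:* 49J53, 47H04, 65J15.
*Key words:* generalized equation, Newton's method, Aubin continuity.

This note concerns the local solution of the generalized equation

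$$y\in f(x)+F(x),\tag{1}$$

in which $x$ is the unknown and $y$ is a parameter. Here $f:X\to Y$ is a function between Banach spaces and $F$ maps $X$ to the subsets of $Y$. We call $v$ a *Newton step from $u$ for $y$* if

$$y\in f(u)+\nabla f(u)(v-u)+F(v).\tag{2}$$

A *Newton sequence* for $y$ is a sequence $x_0,x_1,\dots$ in which each $x_{k+1}$ is such a step from $x_k$. In general a step need not exist, and it need not be unique.

We write $B_a(x)$ for the closed ball of radius $a$ about $x$, and $\operatorname{dist}(x,A)$ for the distance from $x$ to a set $A$. The solution set of (1) is $S(y)=(f+F)^{-1}(y)$. Given $x^*\in S(0)$, the map $S$ is *Aubin continuous* at $(0,x^*)$, with positive constants $a,\beta,M$, if the following holds: whenever $w,w'\in B_\beta(0)$ and $z\in S(w)\cap B_a(x^*)$, some $z'\in S(w')$ satisfies $\|z'-z\|\le M\|w'-w\|$. The property persists when $a$ and $\beta$ are decreased.

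Dontchev [5] characterized this property by the behavior of Newton sequences. His proof contains three approximation processes. The first lies in a quoted theorem of Dontchev and Hager [6], which transfers Aubin continuity to the inverse of the linearization at $x^*$. The second transfers it, with uniform constants, to the inverses of the linearizations at nearby points. The third constructs the Newton iterates and shows that they form a Cauchy sequence. Quadratic convergence is then proved separately, for a possibly different sequence.

Later work treats more general iterations and the dependence of entire Newton sequences on the data; see [1], [9] and [8, Chapter 6]. The proofs known to us obtain the step from a perturbation theorem of Lyusternik–Graves type or from a set-valued fixed point theorem. For inexact methods, for example, Dontchev and Rockafellar [7] use a double fixed point theorem, while Cibulka, Fabian and Kruger [4] first establish uniform regularity and then apply a theorem on sums of maps. Quoting such results shortens the argument, but their proofs contain the main difficulty, which is the existence of the step.

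The proof below needs only the mean value inequality and the completeness of $X$. We first choose the limit $x$ to be a solution almost nearest to the starting point, so the Lipschitz estimate becomes independent of the iteration. It remains to find, from any nearby $u$, a Newton step that halves the distance to $x$. This step is the limit of successive approximations for $S$ itself, and the pair $u,x$ already supplies the first two of them. Thus one Cauchy sequence replaces the three processes of [5], one radius has to be chosen, and no regularity of any linearized map is proved or quoted.

The ingredients have precedents. The successive approximations are of the kind used by Graves [10], by Nadler [11] and in [6]. Fixing the limit in advance is Dontchev's own device in the proof of [5, Theorem 2]. Treating the subproblem as a perturbation of $f+F$ is the viewpoint of [9]. Closest in method are the papers [2] and [3] on the proximal point algorithm, where a step is a fixed point of the inverse map composed with a small Lipschitz function. Our contribution is the arrangement of these ideas into a short, complete proof of the following result.

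**Theorem 1** (Dontchev [5, Theorem 1]). *Suppose that $x^*\in S(0)$, that $f$ is continuously Fréchet differentiable on an open neighborhood $\mathcal O$ of $x^*$, and that the graph of $F$ is closed. The following two conditions are equivalent.*

(i) *$S$ is Aubin continuous at $(0,x^*)$.*

(ii) *There are $\sigma,b,c>0$ with this property. For each $y\in B_b(0)$ and each $x_0\in B_\sigma(x^*)$, some Newton sequence for $y$ starting at $x_0$ converges to a point $x\in S(y)$, and*

$$\|x-x_0\|\le c\|y-y_0\|\quad\text{for every } y_0\in Y \text{ with } x_0\in S(y_0).$$

Note that $y_0$ is not assumed to be small, and that one sequence serves for all $y_0$.

For $u\in\mathcal O$, let

$$R_u(z)=f(z)-f(u)-\nabla f(u)(z-u).$$

Then $R_u(u)=0$, and (2) says precisely that $v\in S(y+R_u(v))$.

When (i) holds, we fix $M>0$ and then a radius $r>0$ so small that

$$S \text{ is Aubin continuous at } (0,x^*) \text{ with constants } r,\ r/M,\ M,\tag{3}$$

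the ball $U=B_r(x^*)$ lies in $\mathcal O$, and $\|\nabla f(z)-\nabla f(u)\|\le 1/(3M)$ for $z,u\in U$. By the mean value inequality,

$$M\|R_u(z)-R_u(z')\|\le\tfrac13\|z-z'\|\qquad\text{for } u,z,z'\in U.\tag{4}$$

**Lemma 1.** *Assume the hypotheses of Theorem 1 and condition* (i), *with $M$ and $r$ as above. Let $M\|y\|\le r/3$, $x\in S(y)\cap B_{r/2}(x^*)$ and $u\in B_{r/2}(x)$. Then there is a Newton step $v$ from $u$ for $y$ with*

$$\|v-x\|\le\tfrac32M\|R_u(x)\|\le\tfrac12\|u-x\|.\tag{5}$$

**Proof.** Both $u$ and $x$ lie in $U$. Write $R=R_u$. Since $R(u)=0$, inequality (4) gives the second inequality in (5). It also gives

$$M\|y+R(z)\|\le \tfrac r3+\tfrac{2r}3=r\qquad\text{for all } z\in U,$$

so (3) applies to all the parameters $y+R(z)$ with $z\in U$.

Put $z_0=u$ and $z_1=x$. Then $z_1\in S(y)=S(y+R(z_0))$. Whenever $z_{j-1},z_j\in U$ and $z_j\in S(y+R(z_{j-1}))$, use (3) and (4) to choose $z_{j+1}\in S(y+R(z_j))$ with

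$$\|z_{j+1}-z_j\|\le M\|R(z_j)-R(z_{j-1})\|\le\tfrac13\|z_j-z_{j-1}\|.\tag{6}$$

For $j=1$ the middle term is $M\|R(x)\|$. Summing the increments constructed so far, we get

$$\|z_{j+1}-x\|\le\left(1+\tfrac13+\tfrac19+\cdots\right)M\|R(x)\|=\tfrac32M\|R(x)\|\le \tfrac r4.\tag{7}$$

Hence $z_{j+1}\in U$, and the construction continues indefinitely.

By (6) the sequence $z_j$ is Cauchy, and by (7) its limit $v\in U$ satisfies (5). Finally,

$$y+R(z_j)-f(z_{j+1})\in F(z_{j+1})\qquad\text{for all } j.$$

Since $f$ and $R$ are continuous on $U$ and the graph of $F$ is closed, $y+R(v)-f(v)\in F(v)$. This is (2). □

**Proof of Theorem 1.** Assume (ii). Given $w,w'\in B_b(0)$ and $z\in S(w)\cap B_\sigma(x^*)$, take $x_0=z$, $y_0=w$ and $y=w'$. The limit is a point of $S(w')$ within $c\|w'-w\|$ of $z$. This proves (i).

Assume (i), and set

$$\sigma=r/10,\qquad b=\sigma/M,\qquad c=2M.$$

Let $y\in B_b(0)$, $x_0\in B_\sigma(x^*)$ and $d=\operatorname{dist}(x_0,S(y))$. Applying (3) to $x^*\in S(0)$ gives $d\le\sigma+Mb=2\sigma$. Choose $x\in S(y)$ with

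$$\|x-x_0\|\le 2d.\tag{8}$$

(If $d=0$, take $x=x_0$, which lies in $S(y)$ because $f$ is continuous at $x_0$ and the graph of $F$ is closed.) Then $\|x-x_0\|\le4\sigma<r/2$ and $\|x-x^*\|\le5\sigma=r/2$. Applying Lemma 1 repeatedly with this fixed $x$ gives a Newton sequence with $\|x_k-x\|\le2^{-k}\|x_0-x\|$.

Now let $x_0\in S(y_0)$. If $M\|y_0\|\le r$, then $d\le M\|y-y_0\|$ by (3). Otherwise $M\|y-y_0\|>r-\sigma=9\sigma\ge d$. In both cases (8) yields $\|x-x_0\|\le c\|y-y_0\|$. □

The rates of convergence require no further construction. The next statement contains [5, Theorem 2] and shows that a single sequence satisfies the conclusions of both theorems.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and condition* (i). *For every $y\in B_b(0)$ and $x_0\in B_\sigma(x^*)$, the sequence just constructed converges Q-superlinearly: $\|x_{k+1}-x\|\le\varepsilon_k\|x_k-x\|$ for some $\varepsilon_k\to0$. If in addition $\nabla f$ is Lipschitz continuous on $\mathcal O$ with constant $L$, then*

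$$\|x_{k+1}-x\|\le\tfrac34ML\,\|x_k-x\|^2,\qquad k=0,1,\dots$$

**Proof.** By (5) and the integral formula for the remainder,

$$\|x_{k+1}-x\|\le\tfrac32M\|x_k-x\|\int_0^1\big\|\nabla f(x_k+t(x-x_k))-\nabla f(x_k)\big\|\,dt.$$

The integral tends to zero because $x_k\to x$ and $\nabla f$ is continuous at $x$. In the Lipschitz case it is at most $\frac12L\|x_k-x\|$. □

The factor $2$ in (8) can be replaced by any $\lambda\in(1,2]$, which gives $c=\lambda M$ with the same $\sigma$ and $b$. So, as in [5], the constant $c$ can be taken arbitrarily close to the Aubin modulus.

We end with an example showing that the one passage to the limit in Lemma 1 does real work: without closedness of the graph, Aubin continuity does not yield even one Newton step. Let $X=\mathbb R^2$ with the Euclidean norm, $Y=\mathbb R$, $x^*=(0,0)$ and $f(s,t)=s-t^2$. For $n\ge1$, the linearization of $f$ at $u_n=(0,1/n)$ vanishes exactly on the line

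$$\ell_n=\{(s,t):s-2t/n+1/n^2=0\},$$

which misses $x^*$. Let $F$ be empty on these lines and equal to $\{0\}$ elsewhere. Then $S(y)$ is the parabola $s=t^2+y$ with at most countably many points removed, so it is dense in that parabola. The parabolas are horizontal translates of one another, and hence $S$ is Aubin continuous at $(0,x^*)$ with any $M>1$. A Newton step from $u_n$ for $y=0$, however, would have to lie on $\ell_n$, where $F$ is empty. Since $u_n\to x^*$, condition (ii) fails.

## REFERENCES

[1] F. J. Aragón Artacho, A. L. Dontchev, M. Gaydu, M. H. Geoffroy, V. M. Veliov. Metric regularity of Newton's iteration. *SIAM J. Control Optim.* **49** (2011), 339–362.

[2] F. J. Aragón Artacho, A. L. Dontchev, M. H. Geoffroy. Convergence of the proximal point method for metrically regular mappings. *ESAIM Proc.* **17** (2007), 1–8.

[3] F. J. Aragón Artacho, M. H. Geoffroy. Uniformity and inexact version of a proximal method for metrically regular mappings. *J. Math. Anal. Appl.* **335** (2007), 168–183.

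[4] R. Cibulka, M. Fabian, A. Y. Kruger. On semiregularity of mappings. arXiv:1711.04420.

[5] A. L. Dontchev. Uniform convergence of the Newton method for Aubin continuous maps. *Serdica Math. J.* **22** (1996), 385–398.

[6] A. L. Dontchev, W. W. Hager. An inverse mapping theorem for set-valued maps. *Proc. Amer. Math. Soc.* **121** (1994), 481–489.

[7] A. L. Dontchev, R. T. Rockafellar. Convergence of inexact Newton methods for generalized equations. *Math. Program.* **139** (2013), 115–137.

[8] A. L. Dontchev, R. T. Rockafellar. *Implicit Functions and Solution Mappings: A View from Variational Analysis*, 2nd ed. Springer, 2014.

[9] A. L. Dontchev, V. M. Veliov. Metric regularity under approximations. *Control Cybernet.* **38** (2009), 1283–1303.

[10] L. M. Graves. Some mapping theorems. *Duke Math. J.* **17** (1950), 111–114.

[11] S. B. Nadler, Jr. Multi-valued contraction mappings. *Pacific J. Math.* **30** (1969), 475–488.
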